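\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\eop}{\hfill$\Box$}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}}

\title{Clause Dimension and the Cost of Answer Set Checking\\
for Logic Programs with Abstract Constraint Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which classes of abstract constraint atoms (c-atoms) allow answer sets, as defined by conditional satisfaction, to be checked with subexponentially many evaluations of c-atoms. Programs are finite, and the class is known and closed under fixing the truth values of atoms.

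The deciding parameter is the \emph{clause dimension} $d$, the largest size of a set of atoms over which the class contains every clause. For programs over $n$ atoms and $d\ge1$, it suffices to evaluate each c-atom $1+n2^{d\log^2(en/d)}$ times. The exponent is optimal up to a constant factor. Conversely, $2^d-1$ evaluations are necessary under every semantics that accepts only minimal models and treats programs with tautological bodies as sets of facts.

For classes over a finite set of predicates that are also invariant under order-preserving renaming of constants, we prove a dichotomy. Finite dimension gives a polynomial bound, of degree $O(d\log 2d)$, while infinite dimension forces a number of evaluations exponential in the number of constants. If the c-atoms are given by circuits promised to define members of such a class, then deciding the existence of an answer set is in NP exactly when the dimension is finite, unless the polynomial hierarchy collapses. When the dimension is infinite and the class is closed under conjunction, the problem is $\Sigma^p_2$-complete.
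\end{abstract}

\section{Introduction and Motivation}

Answer set programming owes much of its convenience to constructs that speak about many atoms at once, such as cardinality constraints, weight constraints, and aggregates. \emph{Abstract constraint atoms} (c-atoms) were proposed so that these constructs could be studied together (Marek \& Remmel, 2004; Marek \& Truszczy\'nski, 2004). A c-atom retains only the information about which interpretations satisfy it. This is also the information available to a solver that calls an external procedure to evaluate a constraint (Eiter et al., 2005).

Son, Pontelli, and Tu (2007) defined answer sets for programs with arbitrary c-atoms by means of \emph{conditional satisfaction}. While a model $M$ is being derived, a c-atom may be used at stage $S$ only if it holds in every interpretation between $S$ and $M$. This requirement excludes circular justifications, but it refers to exponentially many interpretations.

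In some cases the search can be avoided. A monotone c-atom needs to be evaluated only in $S$, and a convex one only in $S$ and $M$ (Liu \& Truszczy\'nski, 2006). For the FLP semantics of Faber, Pfeifer, and Leone (2011), convexity is known to be the limit: adding a non-convex construct takes the existence of answer sets to the second level of the polynomial hierarchy (Alviano \& Faber, 2013). Conditional satisfaction behaves differently. Son et al.\ (2007) point out that the problem stays in NP for the standard aggregates, many of which are not convex, with the two exceptions $\textsc{Sum}\ne$ and $\textsc{Avg}\ne$. That list comes from examining the aggregates one by one, and it gives no guidance for a new kind of constraint.

We are thus led to ask: ``\emph{which property of a class of c-atoms makes conditional satisfaction feasible?}'' The same authors suggest exploring other semantics by altering conditional satisfaction, so we also ask whether a different semantics could be feasible for more classes.

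We answer both questions for classes that are closed under fixing the truth values of atoms. There is an obvious obstacle. A clause over $d$ atoms is false in just one of $2^d$ assignments. If the class contains all of these clauses, then $2^d$ evaluations are needed to distinguish them from a tautology. Our main theorem shows that, up to a factor $O(\log^2 n)$ in the exponent for programs with $n$ atoms, this is the only obstacle, however complicated the other members of the class may be. We call the largest such $d$ the \emph{clause dimension} of the class.

\smallskip\noindent
The contributions of the paper, all for finite programs, are the following.
\begin{itemize}
\item For every such class, conditional satisfaction is decided by one fixed family of tests. For $d\ge1$, the least size of this family lies between $2^d$ and $2^{d\log^2(en/d)}$ (Theorem~\ref{thm:main}). No symmetry of the class is assumed. The upper bound is attained up to a constant in the exponent (Theorem~\ref{thm:tight}).
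\item No semantics that accepts only minimal models, and treats programs with tautological bodies as sets of facts, saves more than a polynomial factor in evaluations, for any of these classes (Propositions~\ref{prop:upper} and~\ref{prop:lower}).
\item Suppose that there are finitely many predicates, of any arities, and that the class is invariant under order-preserving renaming of constants. Then either polynomially many tests suffice, or their number is exponential in the number of constants (Theorem~\ref{thm:generic}).
\item For these classes, with c-atoms given by circuits, finite clause dimension is the exact condition for answer set existence to be in NP, unless the polynomial hierarchy collapses (Theorem~\ref{thm:circuits}).
\end{itemize}

Section~\ref{sec:prel} fixes the terminology. Section~\ref{sec:her} introduces test sets and clause dimension and states the main theorem. Section~\ref{sec:gen} deals with invariance under renaming, and Section~\ref{sec:circ} with c-atoms given by circuits. Section~\ref{sec:rel} discusses earlier work and the scope of the results, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

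\section{Preliminaries---Programs and Classes of C-Atoms}\label{sec:prel}

We fix a countably infinite set of atoms. Logarithms are to base 2, and $\Phi(n,k)=\sum_{i\le k}\binom ni$. We use the standard estimates $\Phi(n,k)\le(n+1)^k$ and, for $1\le k\le n$, $\Phi(n,k)\le(en/k)^k$.

\subsection{Syntax}

A \emph{c-atom} $A$ consists of a finite set of atoms $\dom(A)$ and a family of subsets of $\dom(A)$, its \emph{solutions}. The \emph{elementary} c-atom with domain $\{a\}$ and sole solution $\{a\}$ is written $a$, and $\bot$ is a c-atom without solutions. A \emph{rule} $r$ has the form
\[
A\leftarrow A_1,\dots,A_k,\naf A_{k+1},\dots,\naf A_m ,
\]
with $head(r)=A$, $pos(r)=\{A_1,\dots,A_k\}$, and $neg(r)=\{A_{k+1},\dots,A_m\}$. A \emph{program} is a finite set of rules. It is \emph{positive} if each $neg(r)$ is empty, \emph{basic} if each head is elementary or $\bot$, and \emph{over} $V$ if all domains are contained in $V$.

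\subsection{Models and Answer Sets}

An interpretation is a set of atoms, which we also view as an assignment of the values 0 and 1. It satisfies $A$, written $X\models A$, if $X\cap\dom(A)$ is a solution of $A$. A \emph{tautology} is satisfied by all interpretations, and two c-atoms are \emph{equivalent} if the same interpretations satisfy them. A \emph{model} of a program satisfies $head(r)$ whenever it satisfies all of $pos(r)$ and none of $neg(r)$.

For $S\subseteq M$, the set $S$ \emph{conditionally satisfies} $A$ w.r.t.\ $M$, written $S\models_M A$, if $X\models A$ whenever $S\subseteq X\subseteq M$. For a model $M$ of $P$, let $T_P(S,M)$ be the union of the sets $M\cap\dom(head(r))$ over all $r\in P$ such that $S\models_M A$ for each $A\in pos(r)$ and $M\not\models A$ for each $A\in neg(r)$. This operator is monotone in $S$.

\begin{definition}
A model $M$ of $P$ is an \emph{answer set} of $P$ if the sequence $S_0=\emptyset$, $S_{i+1}=T_P(S_i,M)$ reaches $M$.
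\end{definition}

These are the answer sets by reduct of Son et al.\ (2007), with the instance and the reduct built into the operator. Their answer sets by complement are obtained by first replacing each $\naf A$, for non-elementary $A$, with the complement of $A$. Our upper bounds cover them whenever these complements belong to the class under consideration.

\subsection{Hereditary Classes}

A \emph{pattern} $\rho$ assigns values in $\{0,1\}$ to a finite set of atoms $\dom(\rho)$. The pattern that $X$ induces on $I$ is $X|_I$, and $X$ \emph{extends} $\rho$ if $X|_{\dom(\rho)}=\rho$. The \emph{restriction} $A[\rho]$ is the c-atom with domain $\dom(A)\setminus\dom(\rho)$ that results from $A$ when the atoms of $\dom(\rho)$ are fixed as in $\rho$.

\begin{definition}
A class $\C$ of c-atoms is \emph{hereditary} if it contains $\bot$ and the tautologies and is closed under restriction and equivalence. By $\C(V)$ we denote its members with domain contained in $V$. A \emph{$\C$-program} is a program in which each member of each $pos(r)$ is elementary or belongs to $\C$.
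\end{definition}

Restriction is the simplification that takes place when some atoms become known, for instance when a program is split. The monotone c-atoms form a hereditary class, and so do the convex ones. Every set of c-atoms generates a least hereditary class. Heads and negated c-atoms in a $\C$-program are arbitrary.

\section{Hereditary Classes: A Clause Based Approach}\label{sec:her}

In this section, $\C$ is a hereditary class and $V$ is a set of $n\ge1$ atoms. A \emph{checker} for $\C$ and $V$ receives a $\C$-program over $V$ and a set $M\subseteq V$, and decides whether $M$ is an answer set. It sees the structure of the rules, the elementary c-atoms, and all domains. About the other c-atoms it learns only through \emph{evaluations}, that is, questions of the form ``does $X$ satisfy $A$?'' A checker may be tailored to $\C$ and $V$, and we count only its evaluations.

\subsection{Test Sets}

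\begin{definition}
A family $\T\subseteq2^V$ is a \emph{test set} for $\C$ on $V$ if every member of $\C(V)$ that is not a tautology is false in some $T\in\T$. The least size of a test set is $\tau(\C,V)$.
\end{definition}

Because the class is hereditary, one test set serves for all pairs $S\subseteq M$.

\begin{proposition}\label{prop:upper}
Let $\T$ be a test set for $\C$ on $V$. For $A\in\C(V)$ and $S\subseteq M\subseteq V$,
\[
S\models_M A\quad\text{iff}\quad S\cup(T\cap M)\models A\ \text{ for all }T\in\T .
\]
Consequently, there is a checker that makes at most $\ell\,(1+n\,\tau(\C,V))$ evaluations on programs with $\ell$ occurrences of c-atoms.
\end{proposition}

The familiar shortcuts for monotone and convex c-atoms are the cases $\T=\{\emptyset\}$ and $\T=\{\emptyset,V\}$. We next show that test sets cannot be avoided, even by changing the semantics.

\begin{definition}\label{def:minimal}
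A \emph{minimal semantics} assigns to each basic positive program a set of accepted interpretations, in such a way that
\begin{enumerate}
\item every accepted interpretation is a minimal model; and
\item if all heads are elementary and all c-atoms in the bodies are tautologies, then the set of heads is accepted.
\end{enumerate}
\end{definition}

Answer sets form a minimal semantics (Son et al., 2007), and so do FLP answer sets. A checker for a minimal semantics is defined as above, for basic positive $\C$-programs.

\begin{proposition}\label{prop:lower}
For every minimal semantics, every checker for $\C$ and $V$ makes at least $\tau(\C,V)-1$ evaluations on some program with $n$ rules, each with one c-atom in its body. This holds even for nondeterministic checkers.
\end{proposition}

It remains to understand $\tau(\C,V)$ in terms of the structure of $\C$.

\subsection{Clause Dimension}

For a pattern $\rho$, the \emph{clause} $K_\rho$ is the c-atom with domain $\dom(\rho)$ that is false exactly in the interpretations extending $\rho$. For example, $\rho=\{a\mapsto0,b\mapsto1\}$ gives the classical disjunction $a\vee\neg b$. The empty pattern gives $\bot$.

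\begin{definition}[Clause Dimension]
A finite set of atoms $I$ is \emph{shattered} by $\C$ if $K_\rho\in\C$ for all $2^{|I|}$ patterns $\rho$ with domain $I$. The \emph{clause dimension} $\dim(\C,V)$ is the largest size of a shattered subset of $V$, and $\dim(\C)$ is its supremum over all $V$.
\end{definition}

\begin{example}{\rm
The monotone c-atoms have dimension 0, since $\neg a$ is not monotone. The convex c-atoms have dimension 1, since they include $a$ and $\neg a$ but not $a\vee\neg b$. \eop}
\end{example}

\begin{example}\label{ex:agg}{\rm
Consider the hereditary class generated by one aggregate atom, which compares the \textsc{Count}, \textsc{Sum}, \textsc{Avg}, \textsc{Min}, or \textsc{Max} of a set of weighted atoms with a bound. We take comparisons with an empty average to be false.

Restrictions of a \textsc{Count} atom are symmetric in their atoms, so none of them is $a\vee\neg b$. Call a c-atom \emph{unate} if it is monotone or antimonotone in each atom separately. The \textsc{Min} and \textsc{Max} atoms are unate, and so are the \textsc{Sum} atoms with $<,\le,\ge,>$. A \textsc{Sum} atom with $=$ is a conjunction of two unate c-atoms. An \textsc{Avg} atom is the conjunction of a \textsc{Sum} atom with shifted weights and the condition that some atom is true.

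If a clause is a restriction of a conjunction, then it is a restriction of one conjunct: fix all atoms outside the clause, and take a conjunct that fails in the one falsifying assignment. A unate c-atom has at most one clause with a given domain among its restrictions, and four are needed to shatter a pair. Hence the dimension is at most 1 for all these aggregates other than $\textsc{Sum}\ne$ and $\textsc{Avg}\ne$.

Now give $p_i$ weight $2^i$ and $q_i$ weight $-2^i$, for $1\le i\le k$. The atom $\textsc{Sum}\ne0$ is false exactly when $p_i$ and $q_i$ agree for all $i$. Fixing the $q_i$ yields every clause with domain $\{p_1,\dots,p_k\}$, so the dimension is at least $k$. The same holds for $\textsc{Avg}\ne0$ with one more atom, of weight 0, fixed to true. The aggregates of unbounded dimension are therefore the two exceptions noted by Son et al.\ (2007). \eop}
\end{example}

\subsection{The Size of Test Sets}

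The dimension of a class depends only on the clauses in it. The following theorem shows that it nevertheless controls all members of the class.

\begin{theorem}\label{thm:main}
Let $\C$ be hereditary, $|V|=n$, and $d=\dim(\C,V)$. Then
\[
2^d\ \le\ \tau(\C,V)\ \le\ \Phi\bigl(n,\lfloor\log\Phi(n,d)\rfloor\bigr).
\]
In particular, $\tau(\C,V)=1$ if $d=0$, and $\tau(\C,V)\le 2^{d\log^2(en/d)}$ if $d\ge1$.
\end{theorem}

The proof reads an interpretation one atom at a time and tries to predict each value. Among the interpretations that falsify a c-atom, we take the one whose sequence of prediction errors is lexicographically least. Its errors turn out to form a clause of the class. A predictor of Alon, Hanneke, Holzman, and Moran (2021) ensures that any clause arising in this way is short. The interpretations with few errors then form a test set.

Together with Propositions~\ref{prop:upper} and~\ref{prop:lower}, the theorem gives the following.

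\begin{corollary}
Let $\C_n$ be hereditary classes, $|V_n|=n$, and $d_n=\dim(\C_n,V_n)$. The following are equivalent:
\begin{enumerate}
\item $d_n=o(n)$;
\item answer sets can be checked with $2^{o(n)}$ evaluations per occurrence of a c-atom;
\item some minimal semantics can be checked with $2^{o(n)}$ evaluations per occurrence of a c-atom.
\end{enumerate}
The same is true with $(\log n)^{O(1)}$ in place of $o(n)$ throughout.
\end{corollary}

For fixed $d$, the upper bound in Theorem~\ref{thm:main} is quasi-polynomial. A recent graph construction of Pabbaraju (2026) implies that it cannot be improved to a polynomial, even for $d=1$.

\begin{theorem}\label{thm:tight}
There is a constant $\gamma>0$ with the following property. For infinitely many $m$ and every $d\ge1$, there are a hereditary class $\C$ of dimension at most $d$ and a set $V$ of $n=dm$ atoms such that $\tau(\C,V)\ge2^{\gamma d\log^2(n/d)}$.
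\end{theorem}

\section{Generic Classes: A Partition Based Approach}\label{sec:gen}

The classes behind Theorem~\ref{thm:tight} give individual atoms different roles. A constraint in a modeling language usually refers to predicates and treats constants uniformly. We show that this uniformity eliminates all intermediate rates of growth.

From now on, atoms have the form $q(c_1,\dots,c_j)$, where $q$ is one of $p$ predicates and the constants $c_i$ are natural numbers. The maximum arity is $r\ge1$. Both $p$ and $r$ are fixed.

\begin{definition}
A hereditary class $\C$ is \emph{generic} if, for every $A\in\C$ and every strictly increasing map $f$ defined on the constants occurring in $\dom(A)$, the c-atom obtained by renaming the constants with $f$ belongs to $\C$.
\end{definition}

Closure under all injective renamings is a special case. A generic class may distinguish between predicates, between argument positions, and between the ways in which atoms share constants.

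\begin{example}{\rm
View the atoms $e(x,y)$, with $x$ and $y$ ranging over finite nonempty sets, as a matrix. Consider the c-atom that is false iff the matrix has both a row of ones and a row of zeros. Such c-atoms are in general neither convex nor unate. They generate a generic class, which contains clauses with any numbers of positive and negative literals.

Let $K_\rho$ be a restriction of one of them. Take a falsifying matrix consistent with this restriction, together with a row of ones and a row of zeros. Changing any atom of $\dom(\rho)$ must satisfy the c-atom, so $\dom(\rho)$ lies within these two rows. Thus two atoms of the same row never get different values in $\rho$, and two atoms of different rows never get the same value. No pair is shattered. \eop}
\end{example}

\begin{theorem}\label{thm:generic}
Let $\C$ be a generic class.
\begin{enumerate}
\item If $\dim(\C)\le d$, where $1\le d<\infty$, then every set $V$ of $n\ge2$ atoms has a test set of size $n^{O(d\log 2d)}$, with the hidden constant depending only on $p$ and $r$. For fixed $\C$, it can be computed from $V$ in polynomial time.
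\item If $\dim(\C)=\infty$ and $V$ is the set of all atoms over $\nu$ constants, then $\tau(\C,V)\ge2^{\lfloor\nu/r\rfloor}$.
\end{enumerate}
\end{theorem}

For the first part, we divide the atoms into a bounded number of cells and predict one value for a whole cell. With a bounded number of guesses, this fixes all but a small fraction of the atoms while preserving a falsifying interpretation. Repeating the step logarithmically many times gives a polynomial. The next example shows that its degree is optimal up to a factor $O(\log 2d)$.

\begin{example}{\rm
Let $\C$ consist of the c-atoms ``$g=0$'', where $g$ is a multilinear polynomial of degree at most $d$ over the field with two elements. This class is generic. A clause with $k$ atoms corresponds to a polynomial of degree $k$, so the dimension is $d$. On $n$ atoms the polynomials form a vector space of dimension $\Phi(n,d)$. Given fewer interpretations than that, some nonzero polynomial vanishes on all of them. Hence $\tau(\C,V)\ge\Phi(n,d)\ge\binom nd$. \eop}
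\end{example}

\section{Answer Sets for Programs with C-Atoms Given by Circuits}\label{sec:circ}

One may hope to escape the lower bounds by inspecting the code that evaluates a c-atom. Suppose, then, that each c-atom is given by its domain and a Boolean circuit recognizing its solutions. The input is \emph{promised} to be a $\C$-program, as when a user declares an external constraint to be monotone. Algorithms need to be correct only on such inputs. The boundary stays in the same place.

\begin{theorem}\label{thm:circuits}
Let $\C$ be a generic class, and let the c-atoms of $\C$-programs be given by circuits.
\begin{enumerate}
\item If $\dim(\C)<\infty$, then answer set checking takes polynomial time, and answer set existence is NP-complete.
\item If $\dim(\C)=\infty$, then neither answer set existence nor checking under any minimal semantics is in NP, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
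\item If $\dim(\C)=\infty$ and $\C$ is closed under conjunction, then answer set existence is $\Sigma^p_2$-complete.
\end{enumerate}
\end{theorem}

The inclusion $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ would collapse the polynomial hierarchy (Yap, 1983). Barring such a collapse, answer set existence for a generic class can be reduced in polynomial time to the same problem for normal programs exactly when the dimension is finite.

\section{Related Work and Discussion}\label{sec:rel}

\subsection{Related Work}

Conditional satisfaction originates in the work of Son and Pontelli (2007), and it corresponds to the ultimate approximation of aggregates of Pelov, Denecker, and Bruynooghe (2007). Complexity results for particular aggregates appear in these papers and in the survey of Alviano, Faber, and Gebser (2023). The earlier structural conditions known to us are sufficient ones. They are monotonicity, convexity, and, in abstract dialectical frameworks, unateness with known polarities (Strass \& Wallner, 2015). All have dimension at most 1. The closest result in spirit is the convexity boundary of Alviano and Faber (2013) for the FLP semantics. Theorem~\ref{thm:circuits} is a counterpart for conditional satisfaction, although it classifies classes of c-atoms and theirs applies to individual constructs.

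Alternatives to conditional satisfaction are studied by Liu, Pontelli, Son, and Truszczy\'nski (2010) and by Vanbesien, Bruynooghe, and Denecker (2022). Proposition~\ref{prop:lower} shows that an alternative can save more than a polynomial factor in evaluations only by giving up a condition of Definition~\ref{def:minimal}. The semantics of Marek and Remmel (2004) gives up the first, and that of Gelfond and Zhang (2019) the second. A minimal semantics can, on the other hand, be far more expensive.

\begin{example}{\rm
The monotone c-atoms and the $\textsc{Count}\ne$ atoms generate a generic class of dimension 1, so answer sets can be checked with polynomially many evaluations. Let $|V|=2k\ge2$, let $A$ state that at least $k$ atoms of $V$ are true, and consider
\[
a\leftarrow A \qquad\qquad a\leftarrow \textsc{Count}(V)\ne k\qquad\qquad(a\in V).
\]
The set $V$ satisfies all bodies and is a minimal model, so it is an FLP answer set. If one solution of size $k$ is removed from $A$, then $A$ remains monotone and that set becomes a smaller model. An FLP checker must therefore evaluate $A$ in all $\binom{2k}k$ sets of size $k$. \eop}
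\end{example}

In learning theory, a test set is a teaching set for a constant function. The importance of such sets for classes closed under restriction is known from work on learning with membership queries (Bshouty et al., 1996; Hellerstein et al., 1996).

The patterns of the clauses in $\C$ form a \emph{partial concept class} in the sense of Alon et al.\ (2021), and clause dimension is its VC dimension. They prove that such a class can be extended to $n^{O(d\log n)}$ total assignments. In our terms, this is the case of a class consisting only of clauses and tautologies. Lemma~\ref{lem:predict} is their halving argument. What Theorem~\ref{thm:main} adds is the passage from the clauses to all c-atoms of the class. The two problems differ: two tests suffice for the clauses among the $\textsc{Count}\ne$ atoms, while the whole class needs one test of each cardinality.

Theorem~\ref{thm:tight} is an application of known constructions. The graphs are those of Pabbaraju (2026), who sharpened Balodis et al.\ (2021). The passage from graphs to patterns is from Alon et al.\ (2021), and the product step is as in Alon, Hanneke, Moran, and Waknine (2026). The recursion in Theorem~\ref{thm:generic} resembles the way Bousquet, Lagoutte, and Thomass\'e (2014) obtain polynomial clique--stable set separators from large homogeneous pairs of vertex sets.

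\subsection{Discussion}

Our lower bounds concern solvers that must handle every member of a class, through evaluations or from circuits. They do not say that every notation for a c-atom of large dimension is hard. The \textsc{Sum} atom in Example~\ref{ex:agg}, for instance, is easy to handle once it is recognized as an inequality of two bit strings. The results identify the classes for which such additional knowledge is required.

The upper bounds require knowledge of the clauses in the class, and of nothing else. In Theorem~\ref{thm:main} we make no claim about the time needed to find the test set. In Theorem~\ref{thm:generic} a finite table suffices, but the degree of the polynomial is large, and particular classes will have much smaller test sets.

\section{Conclusions and Future Work}\label{sec:conc}

For hereditary classes of c-atoms, clause dimension determines the number of evaluations needed for conditional satisfaction, up to a factor $O(\log^2 n)$ in the exponent. No minimal semantics is cheaper by more than a polynomial factor. For generic classes, finite dimension is equivalent to polynomial cost and, unless the polynomial hierarchy collapses, to membership in NP for c-atoms given by circuits.

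Two questions remain open. We do not know whether the degree $O(d\log2d)$ in Theorem~\ref{thm:generic} can be lowered to $O(d)$. We also have no structural criterion for polynomial, as opposed to quasi-polynomial, test sets in classes that are not generic. Theorem~\ref{thm:tight} shows that dimension alone cannot provide one.

\section*{Appendix A}

We begin with two lemmas about a hereditary class $\C$.

\begin{lemma}\label{lem:isolate}
Let $A\in\C(V)$, let $X\subseteq V$ falsify $A$, and let $I\subseteq V$. If every $X'\ne X$ that differs from $X$ only on $I$ satisfies $A$, then $K_{X|_I}\in\C$.
\end{lemma}
\noindent{\bf Proof.}
The restriction $A[X|_{V\setminus I}]$ is false exactly in the interpretations extending $X|_I$. \eop

\begin{lemma}[after Alon et al., 2021]\label{lem:predict}
Let $U$ be a finite set with $\dim(\C,U)\le d$. There are values $g(\rho,a)\in\{0,1\}$, for patterns $\rho$ with $\dom(\rho)\subseteq U$ and atoms $a\in U\setminus\dom(\rho)$, with the following property. Let $a_1,\dots,a_t\in U$ be distinct, and let
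\[
\rho_0=\emptyset,\qquad \rho_i=\rho_{i-1}\cup\{a_i\mapsto1-g(\rho_{i-1},a_i)\}.
\]
If $K_{\rho_t}\in\C$, then $2^t\le\Phi(|U|,d)$.
\end{lemma}
\noindent{\bf Proof.}
If $K_\rho\in\C$ and $\rho'\subseteq\rho$, then $K_{\rho'}=K_\rho[\rho\setminus\rho']\in\C$. Let $\Sh(\rho)$ be the family of all $J\subseteq U\setminus\dom(\rho)$ such that $K_{\rho\cup\pi}\in\C$ for every pattern $\pi$ with domain $J$.

Fix $\rho$ and $a$, and put $\rho^v=\rho\cup\{a\mapsto v\}$. By the first remark, each member of $\Sh(\rho^0)\cup\Sh(\rho^1)$ belongs to $\Sh(\rho)$, and it does not contain $a$. For each $J\in\Sh(\rho^0)\cap\Sh(\rho^1)$, the set $J\cup\{a\}$ also belongs to $\Sh(\rho)$. Hence
\[
|\Sh(\rho^0)|+|\Sh(\rho^1)|\le|\Sh(\rho)|.
\]
Let $g(\rho,a)$ be the least $v$ with $|\Sh(\rho^{1-v})|\le|\Sh(\rho)|/2$.

The members of $\Sh(\emptyset)$ are the shattered subsets of $U$, so $|\Sh(\emptyset)|\le\Phi(|U|,d)$. If $K_{\rho_t}\in\C$, then $\emptyset\in\Sh(\rho_t)$, and therefore $1\le|\Sh(\rho_t)|\le2^{-t}\Phi(|U|,d)$. \eop

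\pf{Proof of Proposition~\ref{prop:upper}}
Let $B$ be the restriction of $A$ that fixes $S$ to true and $V\setminus M$ to false. Then $B\in\C(V)$, and $T\models B$ iff $S\cup(T\cap M)\models A$. Moreover, $S\models_M A$ iff $B$ is a tautology. This gives the equivalence.

One evaluation of each occurrence in $M$ decides whether $M$ is a model and settles the negated c-atoms. The sequence $S_i$ is increasing and contained in $M$, so it reaches its limit in at most $n$ steps. Each step needs at most $\ell\,\tau(\C,V)$ evaluations, an elementary c-atom $a$ being handled by testing whether $a\in S_i$. \eop

\pf{Proof of Proposition~\ref{prop:lower}}
For a c-atom $A$ with domain $V$, let $P_A=\{a\leftarrow A\mid a\in V\}$. If $A$ is a tautology, then $V$ is accepted for $P_A$. Take an accepting run of the checker, and let $\mathcal Q\subseteq 2^V$ consist of the interpretations in which it evaluates $A$.

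Suppose that $\mathcal Q\cup\{V\}$ is not a test set. Then some $B\in\C(V)$ is true in all its members and false in some $X\subsetneq V$. By closure under equivalence, we may assume that $\dom(B)=V$. The same run accepts $V$ for $P_B$. But $X$ is a model of $P_B$, so $V$ is not a minimal model, a contradiction. Hence $|\mathcal Q|\ge\tau(\C,V)-1$. \eop

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $I$ be a shattered set of size $d$. A test set must falsify all $2^d$ clauses with domain $I$, and each interpretation falsifies only one of them. This proves the lower bound.

For the upper bound, order $V$ as $a_1,\dots,a_n$, and take $g$ from Lemma~\ref{lem:predict} with $U=V$. We \emph{scan} an interpretation $X\subseteq V$ as follows. Start with $\rho=\emptyset$. For $i=1,\dots,n$, let $v=g(\rho,a_i)$, and
\begin{itemize}
\item if $X$ gives $a_i$ the value $v$, put $e_i(X)=0$;
\item otherwise put $e_i(X)=1$ and add $a_i\mapsto1-v$ to $\rho$.
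\end{itemize}
Let $E(X)=\{a_i\mid e_i(X)=1\}$. The final pattern is $X|_{E(X)}$. The set $E(X)$ determines $X$, since the scan can be replayed from it. Hence, for $k=\lfloor\log\Phi(n,d)\rfloor$, the family
\[
\T=\{X\subseteq V\mid |E(X)|\le k\}
\]
has at most $\Phi(n,k)$ members. We show that it is a test set.

Let $A\in\C(V)$ not be a tautology. Among the subsets of $V$ that falsify $A$, choose $X$ with lexicographically least vector $(e_1(X),\dots,e_n(X))$. Let $X'\ne X$ differ from $X$ only on $E(X)$, and let $a_i$ be the first atom on which they differ. The two scans agree before step $i$, so they use the same value $v$ at step $i$. Since $e_i(X)=1$, we have $e_i(X')=0$. Thus $X'$ has a smaller vector, and so $X'\models A$.

By Lemma~\ref{lem:isolate}, the clause of the final pattern $X|_{E(X)}$ belongs to $\C$. By Lemma~\ref{lem:predict}, $|E(X)|\le k$. Hence $X\in\T$.

If $d=0$, then $k=0$ and $|\T|=1$. If $d\ge1$, then $2^d\le\Phi(n,d)\le2^n$ gives $d\le k\le n$, and we also have $k\le d\log(en/d)$. Therefore
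\[
\Phi(n,k)\le(en/k)^k\le(en/d)^k\le2^{d\log^2(en/d)}.
\]
\eop

\subsection*{Proof of Theorem~\ref{thm:tight}}

We use the following theorem of Pabbaraju (2026). There is $\alpha>0$ such that, for infinitely many $m$, some graph $G$ has chromatic number $\chi\ge2^{\alpha\log^2m}$ and an edge set that is the disjoint union of $m$ complete bipartite graphs.

Let $L_i$ and $R_i$ be the sides of the $i$-th bipartite graph. For each vertex $u$, define a pattern $\rho_u$ on a subset of $\{a_1,\dots,a_m\}$. It gives $a_i$ the value 0 if $u\in L_i$, the value 1 if $u\in R_i$, and no value otherwise. Let $\mathcal R$ be the set of these patterns, so that $|\mathcal R|\le3^m$. Patterns of adjacent vertices have no common extension. Hence at least $\chi$ assignments are needed to provide an extension of every member of $\mathcal R$.

Put $q=\chi/(3m)$, and take $m$ so large that $q\ge2^{(\alpha/2)\log^2m}>1$. We claim that there is a nonempty $\mathcal F\subseteq\mathcal R$ such that each assignment extends at most $|\mathcal F|/q$ of its members. Otherwise, we could repeatedly choose an assignment that extends more than a fraction $1/q$ of the remaining patterns. After $\lceil2mq\rceil<\chi$ choices, at most $3^me^{-2m}<1$ patterns would remain, which is impossible.

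Let $V$ consist of $d$ disjoint copies of $\{a_1,\dots,a_m\}$. Let $\C$ consist, up to equivalence, of the tautologies and the clauses $K_\pi$ such that $\dom(\pi)\subseteq V$ and the part of $\pi$ in each copy is contained in a member of $\mathcal R$. This class is hereditary.

Suppose that a shattered set contains two atoms $a_i,a_j$ of one copy. The patterns $(0,0)$ and $(1,1)$ give vertices $u\in L_i\cap L_j$ and $u'\in R_i\cap R_j$. The edge $uu'$ then lies in two of the bipartite graphs, a contradiction. So $\dim(\C)\le d$.

Finally, each tuple in $\mathcal F^d$ defines a clause of $\C$, and each interpretation falsifies at most a fraction $q^{-d}$ of these clauses. Hence $\tau(\C,V)\ge q^d$, and the theorem holds with $\gamma=\alpha/2$. \eop

\subsection*{Proof of Theorem~\ref{thm:generic}}

The \emph{type} of a finite sequence of atoms records their predicates and the relation ($<$, $=$, or $>$) between every two of their argument occurrences. If two sequences have the same type, then a strictly increasing renaming takes one to the other. For generic $\C$, whether $K_\rho\in\C$ thus depends only on the type of a listing of $\dom(\rho)$ and on the corresponding list of values.

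For $k\ge2$, put $c(k)=p\,r^r(2r^2k^2+1)^r$. Choose $\beta$, depending only on $p$ and $r$, such that $c(k)+1\le k^\beta$ for all $k\ge2$. Given $d\ge1$, let $k$ be the least integer $k\ge2$ with
\begin{equation}\label{eq:k}
k^{\beta d}\le2^k .
\end{equation}
Then $k=O(d\log2d)$.

\begin{lemma}\label{lem:cells}
Let $\C$ be generic with $\dim(\C)\le d$, and let $W$ be a finite nonempty set of atoms. There is a family $\Pi(W)$ of at most $k^{\beta k}$ patterns, with domains contained in $W$, such that
\begin{enumerate}
\item each of them leaves at most $|W|/k$ atoms of $W$ unassigned; and
\item each $A\in\C(W)$ that is not a tautology is false in an extension of one of them.
\end{enumerate}
For fixed $\C$, this family can be computed in polynomial time.
\end{lemma}
\noindent{\bf Proof.}
\emph{Intervals.} The \emph{load} of a set of constants is the number of their occurrences as arguments of atoms in $W$. Put $\theta=|W|/(rk^2)$. The total load is at most $r|W|=r^2k^2\theta$. Partition the constants occurring in $W$ into consecutive intervals: begin an interval with the least unused constant, and add further constants as long as the resulting load is at most $\theta$. Any two consecutive intervals together have load greater than $\theta$, so there are at most $2r^2k^2+1$ intervals. Call an interval \emph{wide} if it has more than one element. A wide interval has load at most $\theta$.

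\smallskip
\emph{Cells.} Two atoms of $W$ belong to the same \emph{cell} if they have the same type and their corresponding arguments lie in the same intervals. A single atom has one of at most $p\,r^r$ types, so there are at most $c(k)$ cells. Two distinct cells \emph{overlap} if some wide interval contains arguments of both. We need two facts.
\begin{enumerate}
\item[(a)] If $C_1,\dots,C_t$ are distinct cells, no two of which overlap, then all sequences in $C_1\times\dots\times C_t$ have the same type. Indeed, consider two argument occurrences. If they lie in different intervals, the intervals determine their order. If they lie in the same one-element interval, they are equal. If they lie in the same wide interval, they belong to the same atom, and its cell determines their order.
\item[(b)] A cell that uses no wide interval consists of one atom and overlaps no cell. Any other cell, together with all cells overlapping it, contains at most $r\theta=|W|/k^2$ atoms, because each of these atoms has an argument in one of at most $r$ wide intervals.
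\end{enumerate}

\emph{The scan.} Order the cells, and choose a representative $a_C$ in each cell $C$. Let $U$ be the set of representatives, and take $g$ from Lemma~\ref{lem:predict} for this $U$. To scan $X\subseteq W$, start with $\rho=\emptyset$ and no marked cells, and process each cell $C$ in turn.
\begin{itemize}
\item If $C$ overlaps a marked cell, \emph{skip} it and put $e_C(X)=0$.
\item Otherwise let $v_C=g(\rho,a_C)$, and let $e_C(X)$ be the number of atoms of $C$ to which $X$ gives the value $1-v_C$. If $e_C(X)>0$, \emph{mark} $C$ and add $a_C\mapsto1-v_C$ to $\rho$.
\end{itemize}

\emph{Few cells are marked.} Let $A\in\C(W)$ not be a tautology. Among the subsets of $W$ that falsify $A$, choose $X$ with lexicographically least vector $(e_C(X))_C$. In each marked cell $C$, choose an atom $b_C$ to which $X$ gives the value $1-v_C$. Let $I$ be the set of these atoms.

Suppose that $X'\ne X$ differs from $X$ only on $I$, and let $C$ be the first cell on which they differ. The two scans agree before $C$. Hence $C$ is not skipped for $X'$, the value $v_C$ is the same, and $e_C(X')=e_C(X)-1$. By the choice of $X$, we have $X'\models A$.

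By Lemma~\ref{lem:isolate}, $\C$ contains the clause of the pattern $\{b_C\mapsto1-v_C\mid C\text{ marked}\}$. No two marked cells overlap. By (a) and genericity, $\C$ therefore also contains the clause of $\{a_C\mapsto1-v_C\mid C\text{ marked}\}$, which is the final pattern $\rho$. If $t$ cells are marked, Lemma~\ref{lem:predict} and (\ref{eq:k}) give
\[
2^t\le\Phi(|U|,d)\le(c(k)+1)^d\le k^{\beta d}\le2^k .
\]
So $t\le k$.

\smallskip
\emph{The family.} The set of marked cells of a scan determines the skipped cells and all values $v_C$. It thus determines the following pattern, which the scanned interpretation extends. All atoms of a cell $C$ that is neither marked nor skipped get the value $v_C$. The sole atom of a marked cell $C$ that uses no wide interval gets the value $1-v_C$.

Let $\Pi(W)$ consist of the patterns so obtained from the scans with at most $k$ marked cells. There are at most $\Phi(c(k),k)\le k^{\beta k}$ of them. By (b), each leaves at most $k\cdot|W|/k^2$ atoms unassigned. The interpretation $X$ chosen above shows the second property.

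Since $|U|\le c(k)$, the function $g$ can be computed from a finite table that lists, by type, the clauses of $\C$ with at most $c(k)$ atoms. To compute $\Pi(W)$, we replay the scan for each set of at most $k$ cells, discarding the set if one of its members is skipped. \eop

\medskip
We now prove the first part of the theorem. Define $\T(\emptyset)=\{\emptyset\}$ and, for nonempty $W$,
\[
\T(W)=\{\pi^{-1}(1)\cup T\mid \pi\in\Pi(W),\ T\in\T(W\setminus\dom(\pi))\}.
\]
We show by induction on $|W|$ that $\T(W)$ is a test set. This is clear for $W=\emptyset$. If $A\in\C(W)$ is not a tautology, then Lemma~\ref{lem:cells} provides $\pi\in\Pi(W)$ such that $A[\pi]$ is not a tautology. As $A[\pi]\in\C(W\setminus\dom(\pi))$, it is false in some $T\in\T(W\setminus\dom(\pi))$. Then $\pi^{-1}(1)\cup T$ falsifies $A$.

Starting from $n$ atoms, the recursion has depth at most $1+\log_kn$. Hence
\[
|\T(V)|\le k^{\beta k(1+\log_kn)}=(kn)^{\beta k},
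\]
and $\T(V)$ is computable in polynomial time for fixed $\C$. For $n\ge k$ the bound is at most $n^{2\beta k}$. For $2\le n<k$ we use all $2^n\le n^k$ subsets of $V$ instead.

For the second part, note that subsets of shattered sets are shattered. So there is a shattered set of exactly $\lfloor\nu/r\rfloor$ atoms. It involves at most $\nu$ constants, and an increasing renaming moves it into $V$. The lower bound of Theorem~\ref{thm:main} applies. \eop

\subsection*{Proof of Theorem~\ref{thm:circuits}}

\begin{lemma}\label{lem:find}
If $\C$ is a fixed generic class of infinite dimension, then a shattered set of $m$ atoms can be computed in time polynomial in $m$.
\end{lemma}
\noindent{\bf Proof.}
There are finitely many types of pairs of atoms. By Ramsey's theorem, applied to a large shattered set, there is for each $m\ge2$ a shattered set $\{a_1,\dots,a_m\}$ in which all pairs $(a_i,a_j)$ with $i<j$ have the same type. One type occurs for infinitely many $m$, and hence for all $m\ge2$. We build it into the algorithm. It determines the relation between any two argument occurrences in $a_1,\dots,a_m$. Sorting the occurrences and replacing them with their ranks produces a sequence of the same type, which is shattered by genericity. \eop

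\medskip\noindent
\emph{Part 1.} Theorem~\ref{thm:generic} and Proposition~\ref{prop:upper} give a polynomial-time check. Guessing $M$ puts existence in NP. Every normal program is a $\C$-program, and existence is NP-hard for normal programs (Marek \& Truszczy\'nski, 1991).

\medskip
For the other parts, let $X$ and $Y$ be disjoint sets of atoms, and let $A$ have domain $X\cup Y$. With new atoms $w$ and $\bar x$ for $x\in X$, let $Q$ be the program
\[
x\leftarrow\naf\bar x,\quad \bar x\leftarrow\naf x\quad(x\in X),\qquad
w\leftarrow A,\qquad y\leftarrow w\quad(y\in Y),\qquad \bot\leftarrow\naf w .
\]
We claim that $Q$ has an answer set iff
\begin{equation}\label{eq:qbf}
\text{there is $X_0\subseteq X$ such that $X_0\cup Y_0\models A$ for all $Y_0\subseteq Y$.}
\end{equation}

Given such an $X_0$, put $M=X_0\cup\{\bar x\mid x\in X\setminus X_0\}\cup Y\cup\{w\}$. This is a model. The first step derives $X_0$ and the barred atoms of $M$. The resulting set conditionally satisfies $A$, so $w$ and then $Y$ are derived.

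Conversely, an answer set $M$ contains $w$, and hence $Y$. Let $S$ be the last stage not containing $w$. Then $S\cap Y=\emptyset$ and $S\models_M A$. Put $X_0=M\cap X$. For each $Y_0\subseteq Y$, the set $S\cup X_0\cup Y_0$ lies between $S$ and $M$ and meets $X\cup Y$ in $X_0\cup Y_0$. This proves (\ref{eq:qbf}).

\medskip\noindent
\emph{Part 2.} Let $\psi$ be a circuit with at most one satisfying assignment. Using Lemma~\ref{lem:find}, identify its inputs with a shattered set $Y$, and let $A$ be given by $\neg\psi$. Then $A$ is a tautology or a clause with domain $Y$, so $A\in\C$.

With $X=\emptyset$, the program $Q$ has an answer set iff $\psi$ is unsatisfiable. Likewise, under any minimal semantics, $\psi$ is unsatisfiable iff $Y\models A$ and $Y$ is accepted for $\{y\leftarrow A\mid y\in Y\}$. Thus, if either problem is in NP, some nondeterministic polynomial-time machine $N$ accepts all unsatisfiable circuits and rejects all circuits with exactly one satisfying assignment.

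Valiant and Vazirani (1986) give a randomized polynomial-time map from a circuit to a list of circuits with the following properties. If the input is unsatisfiable, so is every circuit in the list. Otherwise, with probability at least $1/2$, some circuit in the list has exactly one satisfying assignment. For inputs of length $s$, concatenate $s+1$ independent lists. By the union bound, one choice of the random bits succeeds for all satisfiable inputs of that length. With these bits as advice, a circuit is unsatisfiable iff $N$ accepts every circuit in its list. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

\medskip\noindent
\emph{Part 3.} Conditional satisfaction of a circuit is in coNP, so existence is in $\Sigma^p_2$. For hardness, take a formula $\exists X\forall Y\varphi$, and use Lemma~\ref{lem:find} to identify $X\cup Y$ with a shattered set. The c-atom $A$ given by $\varphi$ is the conjunction of the clauses $K_\rho$ over all assignments $\rho$ that falsify $\varphi$. So $A\in\C$, and $Q$ is a $\C$-program of polynomial size. By (\ref{eq:qbf}), it has an answer set iff the formula is true. \eop

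\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt \parsep=0pt}
\item Alon, N., Hanneke, S., Holzman, R., \& Moran, S. (2021). A theory of PAC learnability of partial concept classes. In \emph{Proceedings of FOCS 2021}, pp.\ 658--671.
\item Alon, N., Hanneke, S., Moran, S., \& Waknine, T. (2026). Uniform convergence at optimal rate and scale. arXiv:2610.24336.
\item Alviano, M., \& Faber, W. (2013). The complexity boundary of answer set programming with generalized atoms under the FLP semantics. In \emph{Proceedings of LPNMR 2013}, pp.\ 67--72.
\item Alviano, M., Faber, W., \& Gebser, M. (2023). Aggregate semantics for propositional answer set programs. \emph{Theory and Practice of Logic Programming}, 23(1), 157--194.
\item Balodis, K., Ben-David, S., G\"o\"os, M., Jain, S., \& Kothari, R. (2021). Unambiguous DNFs and Alon--Saks--Seymour. In \emph{Proceedings of FOCS 2021}.
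\item Bousquet, N., Lagoutte, A., \& Thomass\'e, S. (2014). Clique versus independent set. \emph{European Journal of Combinatorics}, 40, 73--92.
\item Bshouty, N. H., Cleve, R., Gavald\`a, R., Kannan, S., \& Tamon, C. (1996). Oracles and queries that are sufficient for exact learning. \emph{Journal of Computer and System Sciences}, 52(3), 421--433.
\item Eiter, T., Ianni, G., Schindlauer, R., \& Tompits, H. (2005). A uniform integration of higher-order reasoning and external evaluations in answer-set programming. In \emph{Proceedings of IJCAI 2005}, pp.\ 90--96.
\item Faber, W., Pfeifer, G., \& Leone, N. (2011). Semantics and complexity of recursive aggregates in answer set programming. \emph{Artificial Intelligence}, 175(1), 278--298.
\item Gelfond, M., \& Zhang, Y. (2019). Vicious circle principle, aggregates, and formation of sets in ASP based languages. \emph{Artificial Intelligence}, 275, 28--77.
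\item Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., \& Wilkins, D. (1996). How many queries are needed to learn? \emph{Journal of the ACM}, 43(5), 840--862.
\item Liu, L., Pontelli, E., Son, T. C., \& Truszczy\'nski, M. (2010). Logic programs with abstract constraint atoms: The role of computations. \emph{Artificial Intelligence}, 174(3--4), 295--315.
\item Liu, L., \& Truszczy\'nski, M. (2006). Properties and applications of programs with monotone and convex constraints. \emph{Journal of Artificial Intelligence Research}, 27, 299--334.
\item Marek, V. W., \& Remmel, J. B. (2004). Set constraints in logic programming. In \emph{Proceedings of LPNMR 2004}, pp.\ 167--179.
\item Marek, V. W., \& Truszczy\'nski, M. (1991). Autoepistemic logic. \emph{Journal of the ACM}, 38(3), 588--619.
\item Marek, V. W., \& Truszczy\'nski, M. (2004). Logic programs with abstract constraint atoms. In \emph{Proceedings of AAAI 2004}.
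\item Pabbaraju, C. (2026). Optimal unambiguous DNFs and Alon--Saks--Seymour. arXiv:2608.02533.
\item Pelov, N., Denecker, M., \& Bruynooghe, M. (2007). Well-founded and stable semantics of logic programs with aggregates. \emph{Theory and Practice of Logic Programming}, 7(3), 301--353.
\item Son, T. C., \& Pontelli, E. (2007). A constructive semantic characterization of aggregates in answer set programming. \emph{Theory and Practice of Logic Programming}, 7(3), 355--375.
\item Son, T. C., Pontelli, E., \& Tu, P. H. (2007). Answer sets for logic programs with arbitrary abstract constraint atoms. \emph{Journal of Artificial Intelligence Research}, 29, 353--389.
\item Strass, H., \& Wallner, J. P. (2015). Analyzing the computational complexity of abstract dialectical frameworks via approximation fixpoint theory. \emph{Artificial Intelligence}, 226, 34--74.
\item Valiant, L. G., \& Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 85--93.
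\item Vanbesien, L., Bruynooghe, M., \& Denecker, M. (2022). Analyzing semantics of aggregate answer set programming using approximation fixpoint theory. \emph{Theory and Practice of Logic Programming}, 22(4), 523--537.
\item Yap, C. K. (1983). Some consequences of non-uniform conditions on uniform classes. \emph{Theoretical Computer Science}, 26, 287--300.
\end{list}

\end{document}
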